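# Moment inequalities with estimated moments: the price is an effective barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimax probability machine turns a moment inequality into a bound on future misclassification. Cousins and Shawe-Taylor (2017) made the bound valid for estimated moments, found their correction too restrictive in practice, and asked for a tighter one. We treat this problem for all moment inequalities at once, with no assumption on the distribution. A moment inequality is proved by a non-negative function taken from a convex cone. If the cone has a self-concordant barrier with parameter $\nu$, then using $m$ observations in place of the true moments adds only $(1+o(1))\sqrt{\nu/m}$ to the square root of the bound, simultaneously for all events. For polyhedral, Lorentz and semidefinite cones the barrier parameter is, to leading order, the exact worst-case price. Under regularisation, $\nu$ is replaced by a smaller *effective barrier parameter* that is computed from the sample. This gives a dimension-free kernel machine that needs neither bounded data nor a validation set. The effective parameter has the right order for every Gaussian law in a Hilbert space. We also show that, for $k\ge2$, optimal bounds from moments of order $2k$ in $\mathbb R^d$ need of order $d^{2k}$ observations, whereas $O(d^k)$ suffice for their sum-of-squares relaxations.

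**Keywords** Classification · Moment inequalities · Regularisation · Self-concordant barriers

## 1 Introduction

The minimax probability machine (MPM) of Lanckriet et al. (2003) chooses the hyperplane with the smallest Chebyshev bound on its misclassification rate. The bound depends on the class means and covariances, which have to be estimated. Cousins and Shawe-Taylor (2017) accounted for this using the confidence regions of Shawe-Taylor and Cristianini (2003), and obtained a machine that regularises each class according to its sample size. Their guarantee was often vacuous, so their experiments used a fraction of the required regularisation, chosen by validation. They left open the problem of finding tighter bounds that would restore the guarantee and make validation unnecessary.

The same difficulty arises whenever moments are used to bound probabilities, as in the higher-order inequalities of Bertsimas and Popescu (2005) and Lasserre (2002), or in distributionally robust optimisation (Delage and Ye 2010). A confidence region for the moments cannot be built without a tail assumption (Bahadur and Savage 1956).

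Several lines of work avoid such regions. Saw et al. (1984) and Stellato et al. (2017) give Chebyshev inequalities with estimated moments, for Mahalanobis ellipsoids and on average over the sample. Relative deviation bounds (Anthony and Shawe-Taylor 1993; Portier 2026) are uniform over a class of sets, but they pay for its Vapnik–Chervonenkis dimension. This is of order $d^2$ for quadrics and can be infinite for kernels. Closest to our work are lower bounds for sample covariance matrices under weak assumptions (Srivastava and Vershynin 2013; Yaskov 2014; Koltchinskii and Mendelson 2015; Oliveira 2016; Zhivotovskiy 2024). These concern quadratic forms, and they are expressed through population moments or small-ball probabilities.

In this paper we show that the cost of estimating the moments is governed by the barrier parameter, the quantity that governs the iteration count of interior-point methods. The result holds for every cone of non-negative functions and every distribution, and everything in the bound can be computed from the sample.

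Our proof draws on several known ideas. Barrier potentials were used to control eigenvalues by Batson et al. (2012) and Srivastava and Vershynin (2013), and self-concordant barriers were used as regularisers by Abernethy et al. (2008). We combine these with leave-one-out stability (Bousquet and Elisseeff 2002) and with the entropy calculation behind Wu's (2000) inequality for Poisson processes.

Section 2 reviews moment inequalities and barriers. Section 3 proves the main theorem. We derive the resulting classifier in Sect. 4 and its kernel form in Sect. 5. Section 6 gives lower bounds, and Sect. 7 concludes.

## 2 Minimax probability machines and moment inequalities

Let $X_1,\dots,X_m$ be independent observations from a distribution $P$ on a measurable space $\mathcal X$. In classification, $P$ is the distribution of one class. We write $Pf$ for the mean of $f$ and $\hat Pf$ for its sample mean.

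If $f\ge0$ everywhere and $f\ge1$ on a set $S$, then $P(S)\le Pf$. We call $f$ a *certificate* for $S$. When $f$ is a polynomial, $Pf$ depends only on moments. By duality, optimising over certificates gives the best possible moment bound under standard regularity conditions (Bertsimas and Popescu 2005).

The MPM uses squares of affine functions. Let $\hat x$ and $\hat\Sigma$ be the sample mean and covariance, normalised by $m$, and let $\tau\ge0$. Consider $S=\{x:w^Tx\ge b\}$ with $t=b-w^T\hat x>0$, and put $s^2=w^T(\hat\Sigma+\tau I)w$. The affine function
$$g(x)=\frac{t\,w^T(x-\hat x)+s^2}{t^2+s^2}$$
is at least one on $S$, and
$$\hat Pg^2+\tau\|\nabla g\|^2=\frac1{1+\kappa^2},\qquad \kappa=t/s. \tag{1}$$
For $\tau=0$ this is the bound of Marshall and Olkin (1960), evaluated at the sample moments. It need not bound $P(S)$.

To cover all such inequalities, let $K$ be a proper cone in a Euclidean space, that is, a closed, convex, pointed cone with non-empty interior. Let $K^*$ be its dual and let $a:\mathcal X\to K^*$ be measurable. Each $f\in K$ defines a non-negative function $f(x)=\langle a(x),f\rangle$.

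A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that has a positive definite Hessian, tends to infinity at the boundary, and satisfies
$$|D^3F[h,h,h]|\le2\,(D^2F[h,h])^{3/2},\qquad F(sf)=F(f)-\nu\ln s\quad(s>0).$$
We use the following facts.

**Theorem 1** (Nesterov and Nemirovskii 1994; Hildebrand 2014) *Every proper cone of dimension $N$ has an $N$-barrier. If $F$ is a $\nu$-barrier and $f\in\operatorname{int}K$, then*
$$-\nabla F(f)\in K^*,\qquad\langle-\nabla F(f),f\rangle=\nu,\qquad\nabla F(sf)=\nabla F(f)/s.$$
*Moreover, $f+h\in K$ whenever $\langle h,\nabla^2F(f)h\rangle\le1$.*

The last statement implies
$$\langle a,\nabla^2F(f)^{-1}a\rangle\le\langle a,f\rangle^2\qquad(a\in K^*). \tag{2}$$

The parameter is often much smaller than the dimension. The Lorentz cone has a $2$-barrier, and $-\ln\det$ is an $r$-barrier for positive semidefinite matrices of order $r$. Table 1 lists some consequences.

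**Table 1** Cones of certificates and their barrier parameters

| Information used | Certificates | $\nu$ |
|---|---|---|
| Mean, for data in the unit ball of $\mathbb R^d$ | $\alpha+w^Tx$ with $\lVert w\rVert\le\alpha$ | $2$ |
| Mean and covariance in $\mathbb R^d$ | Non-negative quadratics | $d+1$ |
| Moments up to order $2k$ in $\mathbb R^d$ | Sums of squares | $\binom{d+k}{k}$ |
| Means of any $N$ functions | All non-negative functions in the span of these and the constants | at most $N+1$ |

## 3 High-probability moment inequalities

Fix a $\nu$-barrier $F$ and a vector $e\in\operatorname{int}K^*$, which acts as a regulariser. Put $\psi(s)=s/(1+s)$ and
$$Z=\sup_{f\in K}\Big\{mP\psi(f)-\sum_{i=1}^mf(X_i)-\langle e,f\rangle\Big\}. \tag{3}$$
Since $\psi$ is bounded, no moments of $P$ need exist.

The variable $Z$ controls every moment inequality based on $K$. For a measurable loss $L:\mathcal X\to[0,1]$, define the *plug-in bound*
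$$U(L)=\inf\{\hat Pf+\langle e,f\rangle/m:\ f\in K,\ f(x)\ge L(x)\text{ for all }x\},$$
and write $U(S)$ when $L$ is the indicator of $S$. If $f\ge L$ and $s>0$, then $\psi(sf)\ge sL/(1+s)$. Inserting $sf$ into (3) gives $PL\le(1+s)U(L)+(1+1/s)Z/m$. Optimising over $s$ yields
$$\sqrt{PL}\le\sqrt{U(L)}+\sqrt{Z/m}\qquad\text{for every }L. \tag{4}$$

To bound $Z$, define for $b\in K$
$$\Omega(b)=\nu+\langle e,b\rangle-\inf_{f\in\operatorname{int}K}\{\langle e,f\rangle-\langle\nabla F(f),b\rangle\}.$$
For $c\in[0,1)$ let $\chi_c(s)=s^2/(s+c)$, with $\chi_0(s)=s$. The *effective barrier parameter* of the sample is
$$D_c=\min_{b\in K}\Big\{\Omega(b)+\sum_{i=1}^m\chi_c\big(b(X_i)\big)\Big\}. \tag{5}$$

The function $\Omega$ is a supremum of affine functions, so (5) is a convex problem. Choosing $f$ so large that $e+\nabla F(f)\in\operatorname{int}K^*$ shows that $\Omega$ is coercive, so the minimum is attained.

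Two choices of $b$ show the range of (5). The choice $b=0$ gives $D_c\le\nu$. At the point $b_0$ with $-\nabla F(b_0)=e$, monotonicity of $\nabla F$ gives $\Omega(b_0)=0$. Hence $D_c\le\sum_i\chi_c(b_0(X_i))$, a bound in which $\nu$ does not appear.

We begin with a deterministic statement about a barrier-regularised version of (3). Write $\mu=mP$. For a finite multiset $\xi$ of points, $\xi+x$ is obtained by adding $x$, and $\sum_\xi f$ is the sum of $f$ over $\xi$.

**Proposition 1** *Let $t\in(0,1]$, $\theta\in(0,1)$ and $\lambda=-\ln(1-\theta)/\theta$. The function*
$$f\mapsto t\langle e,f\rangle+\sum_\xi f-t\int\psi(f)\,d\mu+\lambda F(f) \tag{6}$$
*has a unique minimiser $f_\xi\in\operatorname{int}K$. Put $v_\xi(x)=\psi(f_\xi(x))$. For all $f,b\in K$ and $x\in\mathcal X$,*
$$\int\psi(f)\,d\mu-\frac1t\sum_\xi f-\langle e,f\rangle\le\int v_\xi^2\,d\mu, \tag{7}$$
$$t\int v_\xi^2\,d\mu\le t\int v_\xi\,d\mu-\sum_\xi f_\xi+\lambda\Big\{\Omega(b)+\frac1t\sum_\xi b-\int(1-v_\xi)^2\,b\,d\mu\Big\}, \tag{8}$$
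$$\theta f_{\xi+x}(x)\ge-\ln\big(1-\theta v_\xi(x)\big). \tag{9}$$

*Proof* The function $G(f)=\int\psi(f)\,d\mu$ is bounded and concave. On a compact subset of $\operatorname{int}K$ we have $\|a(x)\|\le Cf(x)$ for all $x$, with a constant $C$. Both $s\psi'(s)$ and $s^2\psi''(s)$ are bounded, so $G$ is $C^2$ on $\operatorname{int}K$ by dominated convergence.

The function (6) is strictly convex and tends to infinity at the boundary. It also tends to infinity with $\|f\|$, because $\langle e,f\rangle$ grows linearly while $F(f)+\nu\ln\|f\|$ is bounded below. It therefore has a unique minimiser.

Write $v=v_\xi$. Since $\psi'(f_\xi)=(1-v)^2$, stationarity reads
$$Y:=te+\sum_\xi a-t\int(1-v)^2a\,d\mu=-\lambda\nabla F(f_\xi)\in K^*. \tag{10}$$
The tangent to $\psi$ at $f_\xi(x)$ gives $\psi(s)\le v(x)^2+(1-v(x))^2s$. Taking $s=f(x)$, integrating, and using $\langle Y,f\rangle\ge0$ proves (7).

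Next, pair (10) with $f_\xi$. As $(1-v)^2f_\xi=v-v^2$, we obtain
$$t\int v^2d\mu=t\int v\,d\mu-\sum_\xi f_\xi+\lambda\big(\nu-\langle e,tf_\xi/\lambda\rangle\big). \tag{11}$$
We have $-\nabla F(tf_\xi/\lambda)=Y/t$. Using the point $tf_\xi/\lambda$ in the definition of $\Omega$ therefore gives
$$\nu-\langle e,tf_\xi/\lambda\rangle\le\Omega(b)+\langle Y/t-e,b\rangle,$$
and (8) follows.

For (9) we may assume $a(x)\ne0$. Add $sf(x)$ to (6), for $0\le s\le1$, and let $g(s)>0$ be the value of the new minimiser at $x$. The Hessian $H$ of (6) dominates $\lambda\nabla^2F$. The implicit function theorem and (2) give
$$g'(s)=-\langle a(x),H^{-1}a(x)\rangle\ge-g(s)^2/\lambda .$$
Hence $1/g(1)\le1/g(0)+1/\lambda$.

Put $q(u)=1/u+1/\ln(1-u)$ on $(0,1)$. This function is increasing, because $|\ln(1-u)|\le u/\sqrt{1-u}$. Since $1/g(0)=1/v(x)-1$,
$$\frac1{\theta g(1)}\le\frac1{\theta v(x)}-q(\theta)\le\frac1{\theta v(x)}-q(\theta v(x))=\frac1{-\ln(1-\theta v(x))}.$$
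This is (9). □

For $z>u>0$ define
$$J(z,u)=z-u-u\ln\frac zu-\frac u2\ln^2\frac zu .$$
We can now state the main result.

**Theorem 2** *For every distribution $P$, every $c\in[0,1)$ and all $n,z>0$ with $z>n+cz$,*
$$\Pr\{Z>z\ \text{ and }\ D_c\le n\}\le2\exp\{-J(z,n+cz)\}.$$

*Proof* We first work with a Poisson number of observations. The plan is to condition on the bad event, apply Proposition 1 to each thinning of the sample, and add up the entropy that the conditioning must cost.

Let $\eta$ be a Poisson process with intensity $\mu$. Give its points independent uniform times in $[0,1]$, and let $\eta_t$ contain the points with time at most $t$. For non-negative $g$ and bounded $\varphi$ we have the standard identities (Last and Penrose 2017)
$$\mathbb E\sum_{x\in\eta_t}g(x,\eta_t)=t\,\mathbb E\int g(x,\eta_t+x)\,\mu(dx), \tag{12}$$
$$\frac d{dt}\mathbb E\varphi(\eta_t)=\mathbb E\int\big(\varphi(\eta_t+x)-\varphi(\eta_t)\big)\,\mu(dx). \tag{13}$$

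Define $Z(\xi)$ and $D_c(\xi)$ by replacing the sample with $\xi$ in (3) and (5), keeping $\mu=mP$ fixed. Put
$$A=\{\xi:Z(\xi)>z,\ D_c(\xi)\le n\}.$$
Deleting a point cannot decrease $Z$ or increase $D_c$, so $A$ is closed under deletion. We may assume $p=\Pr\{\eta\in A\}>0$, and we write $\mathbb E_A$ for expectation given $\eta\in A$.

**Entropy:** Let $h_t(\xi)=\Pr\{\xi+\eta'\in A\}$, where $\eta'$ is Poisson with intensity $(1-t)\mu$. This function vanishes outside $A$ and is at least $\exp(-m)$ on $A$. For $\xi\in A$ put $r_t(\xi,x)=h_t(\xi+x)/h_t(\xi)$, and define
$$I(t)=\mathbb E_A\int(r\ln r-r+1)\,\mu(dx)\ \ge0,\qquad r=r_t(\eta_t,x).$$
By (13), $\partial_th_t(\xi)=-\int(h_t(\xi+x)-h_t(\xi))\,\mu(dx)$. Write $h=h_t(\eta_t)$ and $h^+=h_t(\eta_t+x)$, and note that $h=\Pr\{\eta\in A\mid\eta_t\}$. A second use of (13) gives
$$\frac d{dt}\mathbb E[h\ln h]=\mathbb E\,1_A(\eta_t)\int\Big(h^+\ln\frac{h^+}h-h^++h\Big)\mu(dx)=p\,I(t).$$
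The quantity $\mathbb E[h\ln h]$ equals $p\ln p$ at $t=0$ and zero at $t=1$. Therefore
$$\ln(1/p)=\int_0^1I(t)\,dt. \tag{14}$$

**Thinning:** Fix $t$ and $\theta$. Write $v=v_{\eta_t}$ and $V=\mathbb E_A\int v^2d\mu$. Given $\eta$, the process $\eta_t$ keeps each point with probability $t$. Average (7) over this choice and then take the supremum over $f$. This gives $\mathbb E[\int v^2d\mu\mid\eta]\ge Z(\eta)$, and so
$$V\ge z. \tag{15}$$

**Stability:** By (12) and (9),
$$\theta\,\mathbb E_A\sum_{\eta_t}f_{\eta_t}=t\,\mathbb E_A\int r\,\theta f_{\eta_t+x}(x)\,\mu(dx)\ge-t\,\mathbb E_A\int r\ln(1-\theta v)\,d\mu .$$
For $w>0$ and $r\ge0$ we have $1-w+r\ln w\le r\ln r-r+1$. Taking $w=1-\theta v$ yields
$$\theta\,\mathbb E_A\Big[t\int v\,d\mu-\sum_{\eta_t}f_{\eta_t}\Big]\le t\,I(t). \tag{16}$$

**Effective parameter:** Let $b_\xi$ be the minimiser of least norm in (5) for the multiset $\xi$. Adding the two optimality inequalities for $b_\xi$ and $b_{\xi+x}$ shows that $\chi_c(b_{\xi+x}(x))\le\chi_c(b_\xi(x))$. Thus
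$$b_{\xi+x}(x)\le b_\xi(x). \tag{17}$$
Put
$$k(s)=s-\chi_c(s)=\min_{u\in\mathbb R}\{(1-u)^2s+cu^2\}.$$
This function is non-decreasing and takes values in $[0,c]$.

Let $R$ be the expression in braces in (8), with $\xi=\eta_t$ and with $b=b_\eta$ chosen from the *whole* process. Since $(1-v)^2b\ge k(b)-cv^2$,
$$\mathbb E[R\mid\eta]\le D_c(\eta)+c\,\mathbb E\Big[\int v^2d\mu\,\Big|\,\eta\Big]+\sum_\eta k(b_\eta)-\int k(b_\eta)\,d\mu .$$
By (12), (17) and the inequality $1_A(\eta+x)\le1_A(\eta)$,
$$\mathbb E\,1_A(\eta)\sum_\eta k(b_\eta)=\mathbb E\int1_A(\eta+x)\,k\big(b_{\eta+x}(x)\big)\,\mu(dx)\le\mathbb E\,1_A(\eta)\int k(b_\eta)\,d\mu .$$
Hence $\mathbb E_AR\le n+cV$.

**Integration:** We now combine this with (8) and (16). Since $\theta\lambda=-\ln(1-\theta)$,
$$tI(t)\ge\big(\theta t+c\ln(1-\theta)\big)V+n\ln(1-\theta).$$
Let $u=n+cz$. For $t>u/z$ choose $\theta=1-u/(tz)$. Then $c\le t(1-\theta)$, so the coefficient of $V$ is at least $t(\theta+(1-\theta)\ln(1-\theta))\ge0$. By (15),
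$$tI(t)\ge tz-u-u\ln(tz/u).$$
Divide by $t$ and integrate from $u/z$ to $1$. By (14), the result is $\ln(1/p)\ge J(z,u)$.

Finally, realise $\eta$ as the first $N$ terms of an independent sequence $X_1,X_2,\dots$, where $N$ is an independent Poisson variable with mean $m$. For integer $m$ we have $\Pr\{N\le m\}\ge1/2$ (Teicher 1955). Since $A$ is closed under deletion, $p\ge\frac12\Pr\{\{X_1,\dots,X_m\}\in A\}$. □

For $\ell>0$, let $\Lambda(n,c,\ell)$ be the solution $z>n/(1-c)$ of $J(z,n+cz)=\ell$. The function $J$ is homogeneous of degree one and decreasing in its second argument. The solution is therefore unique, and it increases with $n$ and $\ell$.

To bound it, put $u=n+cz$ and $y=\ln(z/u)$. Then $\ell=u(\exp(y)-1-y-y^2/2)\ge uy^3/6$, and so
$$z=u(1+y+y^2/2)+\ell\le(u^{1/3}+\ell^{1/3})^3.$$
Subadditivity of the cube root now gives
$$\Lambda(n,c,\ell)\le\Big(\frac{n^{1/3}+\ell^{1/3}}{1-c^{1/3}}\Big)^3. \tag{18}$$

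**Corollary 1** *Let $K$ have a $\nu$-barrier, and let $U$ be the unregularised plug-in bound, with $e=0$. For every $P$, with probability at least $1-\delta$, all measurable $L:\mathcal X\to[0,1]$ satisfy*
$$\sqrt{PL}\le\sqrt{U(L)}+\sqrt{\Lambda/m},\qquad\Lambda=\Lambda\big(\nu,0,\ln\tfrac2\delta\big)\le\Big(\nu^{1/3}+\ln^{1/3}\tfrac2\delta\Big)^3 .$$

*Proof* Apply Theorem 2 with $c=0$, $n=\nu$ and the regulariser $\epsilon e_0$, where $e_0\in\operatorname{int}K^*$. As $\epsilon\downarrow0$, the variable $Z$ increases to its unregularised value. Now use (4). □

In particular, $\Lambda=(1+o(1))\nu$ whenever $\ln(2/\delta)=o(\nu)$. The loss $L$ may be chosen after seeing the data, and there is no restriction on the complexity of the classifier that defines it.

**Geometric interpretation:** Equations (10) and (11) hold for every $\lambda>0$. Take $t=1$, let $\xi$ be the sample, and put $Q=(1-v_\xi)^2P$. Then
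$$Qf\le\hat Pf+\langle e,f\rangle/m\quad(f\in K),\qquad\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\frac{Z+\lambda\nu}m .$$
The sample moments may be far from those of $P$. However, they dominate the moments of a measure that is close to $P$ in Hellinger distance, and this is all that a probability bound requires.

## 4 Optimisation scheme

Suppose that class $j\in\{0,1\}$ has $m_j$ observations in $\mathbb R^d$, with sample moments $\hat x_j$ and $\hat\Sigma_j$. Write $\|w\|_j^2=w^T(\hat\Sigma_j+\tau_jI)w$, and assume for simplicity that these forms are positive definite. In this section we may take $\tau_j=0$ and
$$\pi_j=\sqrt{\Lambda(d+1,0,\ln(4/\delta))/m_j}.$$

We predict class 1 when $w^Tx\ge b$. By (1) and Corollary 1, with probability at least $1-\delta$, every hyperplane has class-conditional errors
$$\operatorname{err}_j\le\Big(\frac1{\sqrt{1+\kappa_j^2}}+\pi_j\Big)^2,\qquad\kappa_1=\frac{(w^T\hat x_1-b)_+}{\|w\|_1},\quad\kappa_0=\frac{(b-w^T\hat x_0)_+}{\|w\|_0}. \tag{19}$$

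**$w$-step:** For a target $\epsilon$ with $\max_j\pi_j<\sqrt\epsilon<1$, put $\kappa_j(\epsilon)=\sqrt{(\sqrt\epsilon-\pi_j)^{-2}-1}$. Eliminating $b$ shows that both bounds in (19) can be made at most $\epsilon$ exactly when
$$\min\big\{\kappa_1(\epsilon)\|w\|_1+\kappa_0(\epsilon)\|w\|_0:\ w^T(\hat x_1-\hat x_0)=1\big\}\le1. \tag{20}$$
This is a second-order cone program. Given its solution, we take $b=w^T\hat x_1-\kappa_1(\epsilon)\|w\|_1$.

**$\epsilon$-step:** The left side of (20) decreases with $\epsilon$, so bisection finds the smallest certified error.

The class with fewer observations receives the larger $\kappa_j(\epsilon)$. Since (19) is uniform in $(w,b)$, it remains valid if the bias is later moved to reflect unequal class frequencies. This adjustment invalidated the rates computed by Cousins and Shawe-Taylor (2017).

As an illustration, take two Gaussian classes in $\mathbb R^{20}$ with identity covariance and means at distance 4. Let $m_j=2500$ and $\delta=0.05$. The machine of Cousins and Shawe-Taylor gives no guarantee here, since it needs the sample means to be more than about 6 apart. We have $\pi_j\approx0.15$ and $\kappa_j\approx2$, so (19) gives about $0.36$. The MPM bound with known moments is $0.2$.

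## 5 Kernelisation

Let $\phi:\mathcal X\to\mathcal H$ be a measurable feature map into a separable Hilbert space. It need not be bounded. Let $\hat\phi$ and $\hat\Sigma$ be the sample mean and covariance of $\phi(X)$, and fix $\tau>0$.

The certificates are now the finite sums $f(x)=\sum_j(\alpha_j+\langle w_j,\phi(x)\rangle)^2$. Define $Z_\tau$ and $U_\tau$ as in Sect. 3, with $\langle e,f\rangle$ replaced by $m\tau\sum_j\|w_j\|^2$. Inequality (4) still holds.

The barrier parameter of this cone may be infinite, but its effective counterpart is finite. Define
$$D_{\tau,c}=1+\inf_C\Big\{\|I-C\|_{\rm HS}^2+\sum_{i=1}^m\chi_c\Big(\frac{\|C(\phi(X_i)-\hat\phi)\|^2}{m\tau}\Big)\Big\}, \tag{21}$$
where $C$ ranges over the operators for which $I-C$ is Hilbert–Schmidt.

**Theorem 3** *Fix $\tau>0$ and $c\in[0,1)$, and put $n=\lfloor D_{\tau,c}\rfloor+1$. For every $P$, with probability at least $1-\delta$,*
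$$Z_\tau\le\Lambda:=\Lambda\big(n,c,\ln(2n^2/\delta)\big).$$
*On this event, $\sqrt{PL}\le\sqrt{U_\tau(L)}+\sqrt{\Lambda/m}$ for all measurable $L:\mathcal X\to[0,1]$.*

*Proof* First consider the semidefinite cone with $F=-\ln\det$ and $e=I$. For a square matrix $C$ and a positive definite $B$, expanding $\|B^{1/2}-CB^{-1/2}\|_{\rm HS}^2\ge0$ gives
$$\operatorname{tr}B+\operatorname{tr}(B^{-1}C^TC)\ge2\operatorname{tr}C.$$
Consequently
$$\Omega(C^TC)\le\|I-C\|_{\rm HS}^2. \tag{22}$$

Let $\Pi_r$ be fixed finite-rank orthogonal projections increasing to the identity. Apply Theorem 2 to the semidefinite cone on $\mathbb R\oplus\Pi_r\mathcal H$, with
$$a(x)=u_r(x)u_r(x)^T,\qquad u_r(x)=\big(r,\ \Pi_r\phi(x)/\sqrt{m\tau}\big).$$
Denote the resulting variables by $Z^{(r)}$ and $D^{(r)}$.

The vector $(\alpha/r,\sqrt{m\tau}\,\Pi_rw)$ represents the function $\alpha+\langle\Pi_rw,\phi(x)\rangle$, and its squared norm tends to $m\tau\|w\|^2$. Bounded convergence therefore gives $\liminf_rZ^{(r)}\ge Z_\tau$.

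Given an operator $C$ in (21), define
$$C_r(s,y)=\Big(0,\ \Pi_rC\Big(y-\frac{s\,\Pi_r\hat\phi}{r\sqrt{m\tau}}\Big)\Big).$$
Then $\|I-C_r\|_{\rm HS}^2\le1+\|I-C\|_{\rm HS}^2+O(r^{-2})$, and
$$\|C_ru_r(X_i)\|^2\to\|C(\phi(X_i)-\hat\phi)\|^2/(m\tau).$$
By (22), $\limsup_rD^{(r)}\le D_{\tau,c}$.

Fix an integer $j\ge2$ and put $z_j=\Lambda(j,c,\ln(2j^2/\delta))$. If $Z_\tau>z_j$ and $D_{\tau,c}<j$, then $Z^{(r)}>z_j$ and $D^{(r)}\le j$ for all large $r$. By Theorem 2 and Fatou's lemma, this has probability at most $\delta/j^2$. Summing over $j\ge2$ completes the proof. □

**Computation:** Let $\Pi$ project onto the span of the centred observations. Replacing $C$ by $\Pi C\Pi+I-\Pi$ does not increase (21). Hence (21) is a finite convex problem determined by the kernel matrix. Any trial value of $C$ gives a valid bound.

**Two regimes:** For $c=0$ the minimisation is explicit:
$$D_{\tau,c}\le D_{\tau,0}=1+\operatorname{tr}\hat\Sigma(\hat\Sigma+\tau I)^{-1}. \tag{23}$$
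The trace is the empirical form of the usual effective dimension (Zhang 2005).

For $c>0$ the parameter can be much smaller. Let $M_k$ be the mean fourth power of the distance from a centred observation to the span of the first $k$ principal components. Taking $C$ to be the projection away from that span gives
$$D_{\tau,c}\le1+\min_{k\ge0}\Big\{k+\frac{M_k}{c\,\tau^2m}\Big\}.$$
For example, $k=0$ and $c=1/8$ give, by (18),
$$\sqrt{\Lambda/m}=O\Big(\frac{\sqrt{M_0}}{\tau m}+\sqrt{\frac{\ln(2/\delta)}m}\Big). \tag{24}$$
Cousins and Shawe-Taylor use a ridge of order $m^{-1/2}$. For such a ridge, (24) is of order $m^{-1/2}$ in any dimension, and an observed fourth moment replaces their radius of the support.

**The kernel machine:** Fix a finite grid $\mathcal G$ of pairs $(\tau,c)$. Apply Theorem 3 to each class and each pair, with $\delta/(2|\mathcal G|)$ in place of $\delta$. Then (19) holds in $\mathcal H$ with $\pi_j=\sqrt{\Lambda_j/m_j}$, simultaneously over the grid. The regularisation of each class can therefore be chosen by minimising the bound, with no validation set.

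Projecting $w$ onto the span of the training features does not increase the objective in (20), so that problem also needs only the kernel matrix.

If both classes have finite second moments, then $\tau_j=m_j^{-1/2}$ and (23) give $\pi_j\to0$ almost surely. The certified error is then asymptotically no larger than the optimal MPM bound with known moments.

## 6 Lower bounds

We first show that the barrier parameter is the right quantity for the standard cones. A *ladder* of length $N$ consists of $a_1,\dots,a_N\in K^*$ and $f_1,\dots,f_N\in K$ such that $\langle a_j,f_j\rangle=1$ and $\langle a_j,f_i\rangle=0$ for $i>j$.

A polyhedral cone of dimension $N$ has a ladder of length $N$, obtained from a complete flag of faces. The semidefinite cone of order $N$ has one made of diagonal matrices, and the Lorentz cone has one of length two. Both ladder lengths and barrier parameters add under products. Every product of these cones therefore has a ladder of length $\nu$.

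**Proposition 2** *Suppose that $K$ has a ladder of length $N$, and let $e=0$. There are a distribution $P$, maps $a$ depending on $m$, and sample-dependent sets $S$ such that, as $m\to\infty$, $mU(S)\to0$ and $mP(S)$ converges in law to $\operatorname{Gamma}(N,1)$.*

*Proof* Let $P$ be uniform on $\{1,\dots,N\}\times[0,1]$. Put $\epsilon=m^{-2}$, and choose $B=B(m)$ with $mB^{-\epsilon}\to0$. Set $a(j,u)=B^{-u-3j}a_j$.

Let $u_j$ be the smallest second coordinate observed with index $j$, or $1$ if there is none. Define
$$S=\{(j,u):u\le u_j-\epsilon\},\qquad f=\sum_iB^{u_i+3i-\epsilon}f_i.$$
Then $f\ge1$ on $S$. At an observation with index $j$, the terms $i>j$ vanish, the term $i=j$ is at most $B^{-\epsilon}$, and the terms $i<j$ are $O(B^{-2})$. Thus $mU(S)\to0$.

The variables $mu_j/N$ converge jointly to independent standard exponentials. Their sum differs from $mP(S)$ by at most $m\epsilon$. □

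Let $\delta\le1/2$ and $\ell=\ln(2/\delta)$. The upper $\delta$-quantile of $\operatorname{Gamma}(\nu,1)$ is asymptotic to $\nu$ when $\ell=o(\nu)$, and to $\ell$ when $\nu=o(\ell)$. Corollary 1 matches it in both regimes.

The square-root form of the bound is also exact when the plug-in bound is positive.

**Proposition 3** *Use quadratic certificates with $e=0$. Let $P=(1-q)\delta_0+qN(0,I_d)$, and let $d/m\to\beta$, where $0<\beta<q\le1$. For each $\zeta>0$, with probability tending to one there is a set $S$ with*
$$P(S)\ge q-\zeta,\qquad U(S)\le(\sqrt q-\sqrt\beta)^2+\zeta .$$

*Proof* By the law of Marchenko and Pastur (1967), the spectral distribution of $m^{-1}\sum_iX_iX_i^T$ converges to a law whose support has lower endpoint $(\sqrt q-\sqrt\beta)^2$. Fix $\epsilon\in(0,1)$. With probability tending to one, at least $r=\lceil\sqrt d\,\rceil$ eigenvalues lie below this endpoint plus $\epsilon$.

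Let $\Pi$ project onto $r$ corresponding eigenvectors. Put $f(x)=\|\Pi x\|^2/((1-\epsilon)r)$ and $S=\{f\ge1\}$. Then $P(S)\to q$ by the law of large numbers, whereas
$$\hat Pf\le\frac{(\sqrt q-\sqrt\beta)^2+\epsilon}{1-\epsilon}.$$
It remains to take $\epsilon$ small. □

Next we show that two cones that use the same moments can have very different prices.

**Proposition 4** *Let $k\ge2$ and $d\ge2k$. Use all non-negative polynomials of degree at most $2k$ on $\mathbb R^d$ as certificates, with $e=0$. There is a distribution $P$ for which every sample of size $m\le\frac12\binom d{2k}$ admits a set $S$ with $U(S)=0$ and $P(S)\ge1/2$.*

*Proof* Let $P$ be uniform on the vectors in $\{0,1\}^d$ with exactly $2k$ ones. Let $S$ consist of the unobserved ones, so that $P(S)\ge1/2$. Put
$$g(x)=\sum_{y\in S}\ \prod_{i:y_i=1}x_i,\qquad h(x)=(1+\|x\|^2)^{k-2}\sum_i(x_i^2-x_i)^2 .$$
The polynomial $g$ is non-negative on $\{0,1\}^d$, equals one on $S$, and vanishes on the sample.

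For $\epsilon>0$, the polynomial $g+\epsilon$ is positive on a neighbourhood of $\{0,1\}^d$. Outside that neighbourhood, $h$ is at least a positive multiple of $(1+\|x\|)^{2k}$. Hence $g+\epsilon+Bh$ is a certificate for $S$ when $B$ is large. Its sample mean is $\epsilon$. □

Polynomials that vanish on a grid were used in a similar way by di Dio and Kummer (2021).

For fixed $k$, accuracy and confidence, Corollary 1 and Proposition 4 show that the optimal plug-in bound has sample complexity $\Theta(d^{2k})$. The sum-of-squares bound is valid with $O(d^k)$ observations. Thus a relaxation introduced for computational reasons also saves a square root in the sample size.

Finally, we compare the effective parameter with $Z_\tau$ for individual distributions.

**Proposition 5** *Let $\phi(X)$ be Gaussian with any mean and any covariance operator $\Sigma\neq0$. For all $m$, $\tau>0$ and $c\in(0,1)$,*
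$$\mathbb ED_{\tau,c}\le1+1536\,(2+12/c)\,\mathbb EZ_\tau .$$

*Proof* Both sides are invariant under translation, so we assume that the mean is zero. Put $N(u)=\operatorname{tr}\Sigma(\Sigma+uI)^{-1}$. Let $s$ be the largest number in $(0,1]$ with $N(\tau/s)\ge ms^2$. We compare both sides with $ms^2$.

If $s=1$, then $D_{\tau,c}\le m=ms^2$ by (23). Otherwise $N(\tau/s)=ms^2$. In that case, let $C$ be the spectral projection of $\Sigma$ onto $[0,\tau/s)$. Then
$$\|I-C\|_{\rm HS}^2\le2ms^2,\qquad\operatorname{tr}(C\Sigma)\le2\tau ms.$$
A centred Gaussian vector $G$ satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. Using $\chi_c(u)\le u^2/c$, we find in both cases that
$$\mathbb ED_{\tau,c}\le1+(2+12/c)\,ms^2 .$$

For the lower bound, put $T=\Sigma+(\tau/s)I$ and $q=\langle\hat\phi,T^{-1}\hat\phi\rangle$. We have $\mathbb Eq\ge s^2$ and $\mathbb Eq^2\le3(\mathbb Eq)^2$. By the Paley–Zygmund inequality, $q\ge s^2/4$ with probability at least $3/16$.

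On this event let $w=-sT^{-1}\hat\phi/(8q)$. Then $\langle w,\hat\phi\rangle=-s/8$ and $\langle w,Tw\rangle\le1/16$. In particular, $u=\langle w,\Sigma w\rangle\le1/16$ and $\tau\|w\|^2\le s/16$.

Take $f=\sigma(1+\langle w,\phi\rangle)^2$ with $\sigma=s/24$. Since $\psi(f)\ge f-f^2$,
$$P\psi(f)\ge\sigma(1+u)-\sigma^2(1+6u+3u^2)\ge\sigma(1+u)-2\sigma^2 .$$
The Gaussian sample mean and covariance are independent, so $\mathbb E[\hat Pf\mid\hat\phi]\le\sigma((1-s/8)^2+u)$. On the event above it follows that
$$\mathbb E[Z_\tau\mid\hat\phi]\ge m\Big(\frac{15\sigma s}{64}-\frac{\sigma s}{16}-2\sigma^2\Big)\ge\frac{ms^2}{288}.$$
Since $Z_\tau\ge0$ always, $\mathbb EZ_\tau\ge ms^2/1536$. □

The usual effective dimension does not have this property. If $\Sigma$ has eigenvalues $j^{-2}$ and $\tau=m^{-1/2}$, then $N(\tau)$ is of order $m^{1/4}$, while $ms^2$ stays bounded.

## 7 Conclusions

Every moment inequality with a finite-dimensional cone of certificates can be used with sample moments. The correction is explicit, holds for all events at once, and requires no assumption on the distribution. It is controlled by the barrier parameter of the cone or, under regularisation, by an effective parameter computed from the data. For the minimax probability machine this gives a statistically valid kernel method that selects the regularisation of each class from its own bound.

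Our guarantee concerns the error under the distribution that generated the data. Cousins and Shawe-Taylor (2017) bound the worst error over all distributions that share its true moments. That stronger statement needs a tail assumption, because an unobserved outlier can make the true covariance arbitrarily large.

Several questions remain open. We do not know whether the term $-\frac u2\ln^2(z/u)$ can be removed from $J$, which would give the Chernoff exponent of the Gamma law in Proposition 2. We have not shown that the optimal barrier parameter is a lower bound for every cone, or that the constant in (19) is optimal when only half-spaces are considered. The performance of the resulting classifiers on benchmark data also remains to be tested.
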